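\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\umin}{U_{\min}}
\newcommand{\umax}{U_{\max}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\poi}{Poi}
\DeclareMathOperator{\clip}{clip}

\title{Which same-day fees can be optimal?\\
The limits of structure in transparent shipment pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:}
Mohring, Drent, Adan, and van Jaarsveld study same-day shipment fees for a fulfillment center with Poisson demand, uniform valuations, i.i.d.\ capacity, and a linear backorder penalty. They prove that optimal fees rise toward the deadline. Their experiments suggest more: the main rise comes last, and all fees grow with the penalty. We ask how much more is true in their model.

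\noindent\textbf{Methodology/results:}
We determine exactly which fee schedules can be optimal. A schedule strictly inside the valuation range is optimal for some system if and only if it is strictly increasing and starts above the revenue-maximizing fee. The characterization extends to cutoffs. For a cycle of $T$ periods, $T+2$ capacity values suffice, at any prescribed utilization, provided that the penalty and the demand rate are large. A higher penalty weakly raises the average fee over every final stretch of the cycle. Near any interior optimal schedule, the strict form of this condition is the only restriction on the response to the penalty. Finally, with continuous fees, a given jump between interior fees $n$ periods before the deadline requires a penalty exponential in $n$, whatever the capacity distribution. For a sufficiently large jump followed by asymptotically constant fees, our bound is sharp, including its constant.

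\noindent\textbf{Managerial implications:}
Advice to place the fee increase late, or to raise every fee when delays become more costly, needs assumptions beyond those of the model. When the penalty is moderate, however, an optimal schedule cannot contain a large jump between interior fees long before the deadline.
\end{abstract}

\section{Introduction}

An online retailer that sells same-day shipment makes a promise that becomes harder to keep as the truck's departure approaches. It can respond with a published schedule of fees that depends on the time of day and repeats daily. \citet{Mohring} call such a policy transparent. They analyze it in a stochastic model of a fulfillment center and prove that there is an optimal schedule with non-decreasing fees.

Monotonicity leaves many possibilities, and the schedules in their experiments are far more regular than it requires. Fees are nearly flat for most of the cycle and rise most in the last period. The best two-level policy always switches in that period. Both of its fees increase with the backorder penalty and with utilization. The authors draw managerial guidelines from these observations, and one might expect a stronger structural theorem behind them. We therefore ask:
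\begin{enumerate}
\item[(1)] Shape: Which increasing fee schedules are optimal for some fulfillment center?
\item[(2)] Sensitivity: How can the optimal schedule respond to a higher penalty?
\item[(3)] Timing: How large must the penalty be for an early fee jump to be optimal?
\end{enumerate}

We keep the original model, in which demand is stationary and every period has the same capacity distribution. This is what makes the first question delicate. A capacity shortage that is introduced to explain the fee in one period can occur in every other period, and it can combine with the shortages introduced to explain the other fees.

Our main result, Theorem~\ref{thm:main}, shows that these interactions impose no further shape. Every strictly increasing schedule that starts above half the maximum valuation, truncated to the valuation range, is the unique optimum of some system. No other schedule is optimal. On a finite fee grid, ties can be prescribed as well (Corollary~\ref{cor:grid}). The construction assigns one rare capacity level to each fee increment. Monotonicity of the target fees then ensures that mixtures of different levels are either harmless or much rarer than the intended shortages.

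Theorem~\ref{thm:statics} answers the second question. Late-cycle average fees are non-decreasing in the penalty. Conversely, near any interior optimal schedule, every finite sequence of schedules with strictly increasing late-cycle averages is traced out by a single system as its penalty grows. In particular, all fees except the last can fall at once.

These constructions use large penalties, and Theorem~\ref{thm:lower} shows that this cannot be avoided. Call the excess of a fee over half the maximum valuation its markup. Suppose that the optimal markup is multiplied by $r\ge 1+1/n$ when $n$ periods remain, and that the fees involved are interior. As the remaining fees become constant, the least possible penalty tends to $2r^n$ times the final markup. A weaker exponential bound holds with no assumption on the remaining fees.

We discuss earlier work in \S\ref{sec:lit} and describe the model in \S\ref{sec:model}. The results are stated in \S\ref{sec:results}, and \S\ref{sec:num} illustrates them at moderate penalties. We close with open questions in \S\ref{sec:conc}.

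\section{Literature review}\label{sec:lit}

Our question comes from shipment pricing, its form comes from inverse optimality, and our tools come from the theory of random walks.

\subsection{Pricing in order fulfillment and queueing systems}

The closest work is \citet{Mohring}. We take from it the model, the monotonicity result whose converse we prove (their Lemma~7), and the idea that profit is supermodular in cumulative express demand (their Proposition~1). We accumulate demand backward from the deadline, because backorders are monotone in those coordinates. The argument of \citet{Topkis} then gives comparative statics. \citet{Banerjee} study same-day and next-day pricing for delivery operations. In queueing, \citet{MW} relate optimal prices to congestion externalities, and \citet{BE} give performance guarantees for static prices. These papers optimize or evaluate prices for a given system. We start from the prices and construct the system, and we know of no earlier result of this kind for shipment fees.

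\subsection{Inverse optimality}

\citet{BM} show that every sufficiently smooth policy function solves some concave growth model if the future is discounted heavily enough. \citet{MS} extend this to Lipschitz policies and give characterizations. \citet{Mitra} and \citet{NY} find the exact amount of discounting needed for a cycle of period three. We follow this pattern of a realization theorem accompanied by a sharp parameter restriction. Those constructions are free to design the objective function. Here the revenue function, the linear penalty, and the dynamics are fixed, and we design one capacity distribution shared by all periods.

\subsection{Maxima of random walks}

We represent backorders as the maximum of a walk, following \citet{Loynes}, and use ladder epochs as in \citet[Ch.~XII]{Feller}. The convexity in our Lemma~\ref{lem:foc} is of the kind studied by \citet{Hajek} and \citet{SS}, and we include a direct proof. Optimal fees turn out to encode the distribution of the location of the maximum. \citet{SaSh12,SaSh13} characterize the possible distributions of this location for classes of stationary processes, where strong bounds on variation hold. Our walk has a convex mean path, which is itself determined by the fees that we wish to realize.

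\section{Model}\label{sec:model}

\subsection{Problem description}

An operating cycle consists of $T\ge2$ periods with ages $\tau=0,\dots,T-1$ and ends in a shipment deadline. In each period, $\poi(\lambda)$ orders arrive, and the processing capacity is a copy of a random variable $K$ with values in $\mathbb N_0$. All these variables are independent. We call $(\lambda,K)$ a \emph{system} and require its utilization $\rho=\lambda/\E[K]$ to lie in $(0,1)$.

Express orders are due at the end of the current cycle. Regular orders carry no fee and are due one cycle later. Valuations for express shipment are independent and uniform on $[\umin,\umax]$, where $0\le\umin<\umax$. We regard $T$, $\umin$, and $\umax$ as given and put $\Delta=\umax-\umin$.

A \emph{schedule} is a vector $f=(f_0,\dots,f_{T-1})\in[\umin,\umax]^T$ of express fees. It is \emph{interior} if no fee equals $\umin$ or $\umax$. The number of express orders at age $\tau$ is
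\[
E_\tau\sim\poi(\lambda w(f_\tau)),\qquad w(x)=(\umax-x)/\Delta .
\]
A cutoff is represented by setting all later fees to $\umax$. Fees are continuous unless a grid is mentioned.

Orders that are late or due at the next deadline have priority, and spare capacity serves the others. The total backlog therefore does not depend on the fees. At the start of a cycle, all of it is late or due at the next deadline. Let $X_0$ have the stationary distribution of the recursion $X\mapsto(X+\poi(\lambda)-K)^+$, and put $X_{\tau+1}=(X_\tau+E_\tau-K_\tau)^+$. The number of backorders in a cycle is $B=X_T$. With a penalty $\beta>0$ per backorder, the expected profit per cycle is
\[
G_\beta(f)=\lambda\sum_{\tau=0}^{T-1}f_\tau w(f_\tau)-\beta\,\E[B].
\]
Revenue alone is maximized by the constant fee $f^r=\max\{\umin,\umax/2\}$.

\subsection{Counting backward from the deadline}

From now on, period $n$ is the $n$th period before the deadline, and $K_n$ is its capacity. For $1\le n\le T$, define the express share and the marginal revenue by
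\[
y_n=w(f_{T-n}),\qquad \mu_n=2f_{T-n}-\umax .
\]
Every order from an earlier cycle is due by the deadline, so we set $y_n=1$ for $n>T$. Let $A_n\sim\poi(\lambda y_n)$ be independent of each other and of the capacities, and define
\[
S_n=\sum_{i=1}^n y_i,\qquad W_n=\sum_{i=1}^n(A_i-K_i),\qquad S_0=W_0=0 .
\]
Unrolling the backlog recursion shows that $B$ is distributed as $\max_{n\ge0}W_n$, and we identify the two. Since $\rho<1$, we have $W_n\to-\infty$ almost surely. The \emph{largest} maximizer
\[
N=\max\{n\ge0: W_n=B\}
\]
is therefore finite. An additional express order in period $n$ adds a backorder exactly when $N\ge n$. We describe a schedule by $f$, by $y=(y_1,\dots,y_T)$, or by $S=(S_1,\dots,S_T)$, as convenient.

\section{Structural properties of optimal fee schedules}\label{sec:results}

The proofs are in Appendix~\ref{app}. Let $\clip$ denote projection onto $[\umin,\umax]$, and let $\|\cdot\|$ be the Euclidean norm. Our starting point is a test for global optimality.

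\begin{lemma}[Optimality condition]\label{lem:foc}
Fix a system and a penalty $\beta$.
\begin{enumerate}
\item[(1)] The optimal schedule $y^*$ is unique, and $G_\beta(y)\le G_\beta(y^*)-\lambda\Delta\|y-y^*\|^2$ for all $y$.
\item[(2)] A schedule $f$ is optimal if and only if, with $N$ computed under $f$,
\begin{equation}\label{eq:foc}
f_{T-n}=\clip\Big(\frac{\umax+\beta\,\p(N\ge n)}{2}\Big),\qquad n=1,\dots,T.
\end{equation}
\item[(3)] We have $\partial\E[B]/\partial S_n=\lambda\,\p(N\wedge T=n)$, and $\partial^2G_\beta/\partial S_i\partial S_j\ge0$ for $i\ne j$.
\end{enumerate}
\end{lemma}

\subsection{The set of optimal schedules}

\begin{definition}[Admissible schedule]
A schedule $f$ is \emph{admissible} if $\umax/2<f_0\le f_1\le\dots\le f_{T-1}$ and two consecutive fees are equal only when their common value is $\umin$ or $\umax$.
\end{definition}

An interior schedule is thus admissible exactly when $f^r<f_0<\dots<f_{T-1}$.

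\begin{theorem}[Characterization]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(1)] For every system and penalty, the optimal schedule is admissible.
\item[(2)] Let $f$ be admissible and $\rho\in(0,1)$. Choose $g\in(0,1/\rho-1]$ such that any two distinct values among $\umin,\umax/2,f_0,\dots,f_{T-1}$ differ by at least $g\umax$. For every
\begin{equation}\label{eq:upper}
\beta\ \ge\ \umax\Big(\frac{5(T+1)}{g}\Big)^{6T^3/g},
\end{equation}
there is a system with utilization $\rho$ and at most $T+2$ capacity values whose unique optimal schedule at penalty $\beta$ is $f$.
\end{enumerate}
\end{theorem}

Optimal fees can therefore be convex or concave in time, or alternate between small and large increments, with the cutoff placed anywhere. Knowing the utilization excludes none of these shapes.

The idea of the construction is as follows. For an interior schedule, condition~\eqref{eq:foc} prescribes $\p(N\wedge T=n)$ for $n=1,\dots,T$, and each of these probabilities is of order $1/\beta$. We take $\lambda$ large, so that demand is nearly deterministic. For each $n$ we introduce a capacity value just below $\lambda S_n/n$, the average express demand of the last $n$ periods. We give it a probability of order $\beta^{-1/n}$. A run of $n$ such shortages before the deadline then gives $N=n$ and has probability of order $1/\beta$.

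It remains to exclude mixtures of different shortages. Because fees increase, $S_n$ is convex in $n$. A line that supports the points $(j,S_j)$ at $j=n$ becomes, after division by $j$, a line that supports the points $(S_j/j,1/j)$ at $j=n$. The first coordinate measures capacity and the second measures rarity. Any other sequence of $n$ capacity values must therefore supply more capacity or be much rarer. A fixed-point argument then adjusts the probabilities until \eqref{eq:foc} holds exactly.

\citet{Mohring} optimize over a finite grid of fees. There, ties can be prescribed too.

\begin{corollary}[Fee grids]\label{cor:grid}
Let $\mathcal F\subset[\umin,\umax]$ be finite, and let $f\in\mathcal F^T$ be non-decreasing with $f_0>\umax/2$. For every $\rho\in(0,1)$ and every sufficiently large $\beta$, there is a system with utilization $\rho$ in which $f$ is the unique maximizer of $G_\beta$ over $\mathcal F^T$.
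\end{corollary}

In particular, an increasing two-level policy with fees above $\umax/2$ can be the best of all grid policies, wherever its switching point and cutoff lie.

\subsection{Response to the backorder penalty}

For schedules $f$ and $f'$, write $f\preceq f'$ if
\[
\sum_{j=\tau}^{T-1}f_j\le\sum_{j=\tau}^{T-1}f'_j\qquad\text{for }\tau=0,\dots,T-1 .
\]
Write $f\prec f'$ if all $T$ inequalities are strict. These relations compare late-cycle average fees. They are equivalent to $S_n\ge S_n'$ and $S_n>S_n'$, respectively, for $n=1,\dots,T$.

\begin{theorem}[Comparative statics]\label{thm:statics}
\leavevmode
\begin{enumerate}
\item[(1)] In any system, let $f$ and $f'$ be optimal at penalties $\beta<\beta'$. Then $f\preceq f'$. If both schedules are interior, then $f\prec f'$.
\item[(2)] Let $f$ be interior and admissible, and let $\rho\in(0,1)$. There is a neighborhood $\mathcal O$ of $f$ with the following property. For every finite chain $f^1\prec\dots\prec f^m$ in $\mathcal O$, there are a single system with utilization $\rho$ and penalties $\beta_1<\dots<\beta_m$ such that $f^k$ is optimal at $\beta_k$ for every $k$.
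\end{enumerate}
\end{theorem}

By part~(1), a higher penalty never lowers the last fee and never postpones the cutoff. By part~(2), no other individual fee need be monotone. Indeed, any small changes to $f_0,\dots,f_{T-2}$ form a step of a chain if $f_{T-1}$ rises by more than the sum of their absolute values. The first $T-1$ fees can thus follow any pattern of rises and falls over any finite number of successive penalty increases. The reason is that late and early express orders compete for capacity. Discouraging the late ones can make the early ones cheaper to serve.

\subsection{The penalty required for an early fee jump}

The next result holds for every demand rate, capacity distribution, and utilization.

\begin{theorem}[Exponential lower bound]\label{thm:lower}
Let $1\le\tau\le T-1$ and $n=T-\tau$. Suppose that $f$ is optimal for some system at penalty $\beta$, with $\umin<f_{\tau-1}$ and $f_\tau<\umax$. Put
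\[
\alpha=\frac{2f_{\tau-1}-\umax}{2f_\tau-\umax}\in(0,1),\qquad
\theta=\frac{f_\tau-f_{\tau-1}}{\umax-f_{\tau-1}}\in(0,1).
\]
\begin{enumerate}
\item[(1)] We have $\beta\ge2(f_\tau-f_{\tau-1})\,\alpha^{-\theta n}$.
\item[(2)] If also $f_{T-1}<\umax$ and $\alpha\le n/(n+1)$, then
\[
\beta\ \ge\ \alpha^{-n}\Big(2f_\tau-\umax-\frac{2n\,(f_{T-1}-f_\tau)}{1-\alpha}\Big).
\]
\end{enumerate}
\end{theorem}

When the fees after the jump become constant, the bound in part~(2) is attained in the limit.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $f^r<f^e<f^l<\umax$, $1\le\tau\le T-1$, and $n=T-\tau$. At the penalty
\begin{equation}\label{eq:threshold}
\beta=(2f^l-\umax)\Big(\frac{2f^l-\umax}{2f^e-\umax}\Big)^{n},
\end{equation}
there is a sequence of systems with two capacity values whose optimal fees satisfy $f_{\tau-1}\to f^e$ and $f_j\to f^l$ for all $j\ge\tau$. The utilization is not held fixed along this sequence.
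\end{proposition}

Theorem~\ref{thm:lower} also shows that \eqref{eq:upper} cannot be replaced by a bound polynomial in $T$ and $1/g$. Take valuations in $[0,4]$, let $f_0=2.4$, and let $f_1,\dots,f_{T-1}$ rise in equal steps from $3.2$ to $3.6$. For fixed $\rho$, we may take $g$ of order $1/T$, so a penalty $\exp(O(T^4\log T))$ suffices to make this schedule optimal. By part~(1), a penalty of at least $1.6\cdot3^{(T-1)/2}$ is necessary.

\section{Numerical illustration}\label{sec:num}

\citet[\S5]{Mohring} use valuations in $[0,4]$ and penalties $8$ and $12$. We use the same ranges. The numbers below are derived analytically.

\subsection{A fee that falls when delays become more costly}

Let $T=2$. The capacity equals $0$ with probability $a$, equals $\lfloor13\lambda/40\rfloor$ with probability $2/5-a$, and equals a large integer $\bar K$ with probability $3/5$. Table~\ref{tab} gives the limits of the optimal fees as first $\bar K\to\infty$ and then $\lambda\to\infty$. They are verified in Appendix~\ref{app:examples}.

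\begin{table}[ht]
\centering
\caption{Limiting optimal fees for $T=2$ and valuations in $[0,4]$.}\label{tab}
\begin{tabular}{cccc}
\toprule
Outage probability $a$ & Penalty $\beta$ & $f_0$ & $f_1$\\
\midrule
$1/15$ & $8$ & $2.62$ & $2.78$\\
$1/15$ & $10$ & $2.60$ & $2.80$\\
$1/15$ & $12$ & $2.58$ & $2.82$\\
$1/10$ & $10$ & $2.55$ & $2.85$\\
\bottomrule
\end{tabular}
\end{table}

The strict comparisons in the table persist for suitably large finite $\lambda$ and $\bar K$. Raising the penalty from $8$ to $12$ lowers the opening fee. So does raising $a$, which makes capacity stochastically smaller and increases utilization. Since $T=2$, these schedules are also the best two-level policies. The example has low utilization and highly variable capacity, but it needs no extreme penalty.

\subsection{Timing of the fee switch}

For $\rho=0.85$ and $\beta=12$, \citet[Table~2]{Mohring} report a best two-level policy with fees $2.4$ and $3.2$ that switches in the last period. For these fees, the threshold \eqref{eq:threshold} is $2.4\cdot3^n$. It equals $7.2$ for $n=1$ and $21.6$ for $n=2$. At $\beta=12$, therefore, optimal schedules cannot approach this pair of fees with any earlier switch, whatever the capacity distribution. This agrees with their finding. It does not imply it, since they optimize over a restricted class on a grid.

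\section{Concluding remarks}\label{sec:conc}

Monotonicity, the lower bound on the opening fee, and strictness in the interior are the complete list of properties that optimal transparent schedules share in this model. Further regularity must come from restrictions on the parameters. A bound on the penalty is one such restriction, and it limits how early a large fee jump can occur.

Three questions remain open. The first is the correct exponent between the bounds of Theorems~\ref{thm:main} and~\ref{thm:lower}. The second is which chains of widely separated schedules a single system can produce, since our converse for comparative statics is local. The third is which shapes survive when capacity is, for example, log-concave. Our results concern the shape of exact optima, and they do not bound the profit lost by using a simpler schedule.

\appendix
\section{Proofs}\label{app}

Appendix~\ref{app:foc} derives the optimality condition, and Appendix~\ref{app:construct} builds the capacity distributions. Appendices~\ref{app:main}--\ref{app:examples} prove the remaining statements in their order of appearance.

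\subsection{Backorders and the location of the maximum}\label{app:foc}

\begin{proof}[Proof of Lemma~\ref{lem:foc}]
Since $\rho<1$, there is $s>0$ with $\E[e^{s(A_{T+1}-K_{T+1})}]<1$. Hence $\E[e^{sB}]\le\sum_n\E[e^{sW_n}]<\infty$, and $\E[B]$ is finite.

Let $D_i$ denote the change caused by increasing $A_i$ by one. This raises $W_n$ by one for all $n\ge i$. As the walk is integer-valued, $D_iB=\one\{N\ge i\}$. Let $N'\ge N$ be the largest index with $W_{N'}\ge B-1$. Increasing $A_j$ by one moves the largest maximizer to $N'$ if $N<j\le N'$, and leaves it at $N$ otherwise. Thus
\[
D_jD_iB=\one\{N<i\le N'\}\,\one\{N<j\le N'\}.
\]
For $A\sim\poi(x)$ and a function $\varphi$ with bounded differences, termwise differentiation gives $\frac{d}{dx}\E[\varphi(A)]=\E[\varphi(A+1)-\varphi(A)]$. Therefore
\begin{equation}\label{eq:grad}
\frac{\partial\E[B]}{\partial y_i}=\lambda\,\p(N\ge i),\qquad
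\frac{\partial^2\E[B]}{\partial y_i\partial y_j}=\lambda^2\,\E[D_jD_iB].
\end{equation}
Revenue equals $\lambda\sum_{n\le T}y_n(\umax-\Delta y_n)$. For a direction $v\in\mathbb R^T$ in the coordinates $y$, put $u_n=v_1+\dots+v_n$ and $u_0=0$. The second derivative of $G_\beta$ in this direction is
\begin{equation}\label{eq:hess}
-2\lambda\Delta\sum_{n=1}^T(u_n-u_{n-1})^2-\beta\lambda^2\,\E\big[(u_{N'\wedge T}-u_{N\wedge T})^2\big].
\end{equation}

\emph{Part (1).} Expression \eqref{eq:hess} is at most $-2\lambda\Delta\|v\|^2$. The claim follows by expanding $G_\beta$ around a maximizer on $[0,1]^T$.

\emph{Part (2).} We have $\partial G_\beta/\partial y_n=\lambda(\mu_n-\beta\,\p(N\ge n))$. By concavity, $y$ is optimal exactly when this derivative is zero for $0<y_n<1$, non-positive for $y_n=0$, and non-negative for $y_n=1$. This is \eqref{eq:foc}.

\emph{Part (3).} We have $\partial/\partial S_n=\partial/\partial y_n-\partial/\partial y_{n+1}$ for $n<T$, and $\partial/\partial S_T=\partial/\partial y_T$. So \eqref{eq:grad} gives the first claim. As a quadratic form in $u$, \eqref{eq:hess} is the Hessian in the coordinates $S$, and its off-diagonal coefficients are non-negative.
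\end{proof}

We also use a factorization at the maximum. Put
\[
q_n=\p(W_n\ge W_j\text{ for all }j\le n),\qquad \iota_n=\p(W_j<W_n\text{ for all }j>n).
\]
The two events depend on disjoint sets of periods, and the first implies $N\ge n$. Hence
\begin{equation}\label{eq:factor}
\p(N=n)=q_n\iota_n,\qquad q_n\le\p(N\ge n).
\end{equation}
A random walk with negative drift stays strictly negative with positive probability, so $\iota_T>0$. Since all $y_i\le1$, a monotone coupling of the arrivals gives $\iota_n\ge\iota_T$ for all $n$. If $y_n>0$, then $A_n$ is unbounded and $q_n>0$. Consequently,
\begin{equation}\label{eq:positive}
\p(N=n)>0\quad\text{whenever }y_n>0 .
\end{equation}
If $y_1\le y_2\le\cdots$, the same coupling shows that $\iota_n$ is non-increasing in $n$.

\subsection{Construction of the capacity distribution}\label{app:construct}

Fix $\rho\in(0,1)$. For an admissible schedule, $y_n$ is non-decreasing in $n$. Let $\J=\{n\le T:y_n<y_{n+1}\}$. This set is empty only if all fees equal $\umin$. Otherwise admissibility gives $\J=\{n_0,\dots,n_1\}$, where
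\[
n_0=\max\big(\{1\}\cup\{n:y_n=0\}\big),\qquad n_1=\max\{n:y_n<1\}.
\]
We treat several schedules at once, so that one construction serves both converses. Theorem~\ref{thm:main} needs only $m=1$ and $L_1=1$.

\begin{definition}[States and separation]
Let $f^1,\dots,f^m$ be admissible schedules with the same non-empty set $\J$, and let $L_1,\dots,L_m\ge1$.
\begin{enumerate}
\item[(a)] For $n\in\J$ and $k\le m$, the \emph{shortage state} $(n,k)$ has \emph{level} $S^k_n/n$ and \emph{weight} $L_k/n$. The \emph{normal state} has level $1/\rho$ and weight $0$.
\item[(b)] A \emph{word} is a finite sequence of states. Its level and weight are the sums over its entries. For $n\in\J$, the \emph{$(n,k)$-run} is the word consisting of $n$ copies of $(n,k)$. It has level $S_n^k$ and weight $L_k$.
\item[(c)] The family is \emph{$\gamma$-separated} if, for every $k$ and every $\ell\ge n_0$, each word of length $\ell$ other than the $(\ell,k)$-run has level at least $S^k_\ell+\gamma\ell$ or weight at least $L_k+\gamma\ell$. For $\ell>n_1$ there is no such run, and the condition applies to every word.
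\end{enumerate}
\end{definition}

\begin{lemma}[Monotonicity gives separation]\label{lem:sep}
Let $f$ be admissible with $\J\ne\emptyset$. Suppose that $0<g\le\min\{1,1/\rho-1\}$ and that $y_{n+1}-y_n\ge g$ for all $n\in\J$. Then the single schedule $f$, with $L_1=1$, is $\gamma$-separated for $\gamma=g/(6T^3)$.
\end{lemma}

\begin{proof}
Take a word of length $\ell\ge n_0$ that is not the $(\ell,1)$-run. Let $C$ be its level and $\Omega$ its weight. We find $b\in(0,2T]$ such that
\begin{equation}\label{eq:support}
(C-S_\ell)+b(\Omega-1)\ge\frac{g\ell}{2T^2}.
\end{equation}
This suffices. If both $C-S_\ell$ and $\Omega-1$ were below $\gamma\ell$, the left side would be below $3T\gamma\ell=g\ell/(2T^2)$.

\emph{Case (a): $\ell\in\J$.} Put $s=(y_\ell+y_{\ell+1})/2$ and $b=s\ell-S_\ell\in(0,T]$. We have $y_i\le s-g/2$ for $i\le\ell$ and $y_i\ge s+g/2$ for $i>\ell$. Hence $S_j\ge sj-b+|j-\ell|g/2$. Dividing by $j$ gives
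\[
\frac{S_j}{j}+\frac bj\ge s+\frac{g}{2T}\quad\text{for }j\in\J\setminus\{\ell\},\qquad
\frac{S_\ell}{\ell}+\frac b\ell=s .
\]
The normal state has level $1/\rho\ge s+g$. The word contains a state other than $(\ell,1)$, so summing over its entries gives $C+b\Omega\ge s\ell+g/(2T)$. Since $s\ell=S_\ell+b$ and $\ell\le T$, we obtain \eqref{eq:support}.

\emph{Case (b): $\ell>n_1$.} Put $s=1+g$ and $b=sn_1-S_{n_1}\in(0,2T]$. For $j\in\J$ we have $S_j\ge S_{n_1}-s(n_1-j)=sj-b$, so $S_j/j+b/j\ge s$. Also $1/\rho\ge s$. Hence $C+b\Omega\ge s\ell$. Since $S_\ell=S_{n_1}+\ell-n_1$, the left side of \eqref{eq:support} is at least
\[
s\ell-S_\ell-b=g(\ell-n_1)\ge\frac{g\ell}{n_1+1}\ge\frac{g\ell}{2T^2}.\qedhere
\]
\end{proof}

\begin{proposition}[Realization]\label{prop:real}
Let $f^1,\dots,f^m$, with $L_1,\dots,L_m$, be $\gamma$-separated, where $0<\gamma\le1/T$. Define numbers in $(0,1]$ by
\[
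d^k_n=\frac{\mu^k_n-\mu^k_{n+1}}{\umax}\quad(n_0\le n<n_1),\qquad d^k_{n_1}=\frac{\mu^k_{n_1}}{\umax}.
\]
Let $\delta,\varepsilon>0$ satisfy $2\delta\le d_n^k$ and $\delta\le\mu_T^k/\umax$ for all $n\in\J$ and $k\le m$, as well as $5(mT+1)\varepsilon^\gamma\le\delta$. Then there is a system with utilization $\rho$ and at most $mT+2$ capacity values in which $f^k$ is optimal at $\beta_k=\umax\varepsilon^{-L_k}$ for every $k$.
\end{proposition}

\begin{proof}
There are at most $\sigma=mT+1$ states. Since $\delta\le1/2$, we have $\sigma\varepsilon^\gamma\le1/10$, and in particular $\varepsilon<1$.

\emph{Step 1: A family of systems.}
Let $Z$ be the box of vectors $z=(z_n^k)$ with $|z_n^k-d_n^k|\le\delta$. Their entries lie in $(0,3/2]$. Given $z\in Z$, draw the states of the periods independently. State $(n,k)$ has probability
\[
\big(z^k_n\,\varepsilon^{L_k}\big)^{1/n}\le2\varepsilon^{L_k/n}\le2\varepsilon^\gamma .
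\]
These probabilities sum to at most $1/5$, and the normal state receives the remainder. A word of length $\ell$ and weight $\Omega$ then has probability at most $2^\ell\varepsilon^\Omega$.

Fix $\eta\in(0,\gamma/3]$ no larger than any positive level. The demand rate $\lambda\ge1/\eta$ is chosen in Step~2, independently of $z$. In state $(n,k)$ the capacity is $\lfloor\lambda(S_n^k/n-\eta)^+\rfloor$. In the normal state it is $\lfloor M\rfloor$ plus an independent Bernoulli variable with mean $M-\lfloor M\rfloor$, where $M$ is determined by $\E[K]=\lambda/\rho$. Shortage capacities are at most $\lambda$, so $M\ge\lambda/\rho$. In every state, therefore,
\begin{equation}\label{eq:cap}
\text{capacity}\ \ge\ \lambda\,(\text{level}-2\eta).
\end{equation}
The distribution of $K$ has at most $mT+2$ values and is continuous in $z$ in total variation.

\emph{Step 2: Exceptional events.}
Fix $k$ and operate the schedule $f^k$. For $\ell\ge1$, define three events:
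\begin{itemize}
\item $F_\ell$: the states of periods $1,\dots,\ell$ form the $(\ell,k)$-run (empty if $\ell\notin\J$);
\item $H_\ell$: these states have total weight at least $L_k+\gamma\ell$;
\item $I_\ell$: $|A_1+\dots+A_\ell-\lambda S_\ell^k|>\lambda\eta\ell/(2T)$.
\end{itemize}
For $n\in\J$ we have $\p(F_n)=z_n^k\varepsilon^{L_k}$. The fourth central moment of $\poi(x)$ is $3x^2+x$, which is at most $4(\lambda\ell)^2$ for $x\le\lambda\ell$. A union bound over words and Markov's inequality give
\begin{equation}\label{eq:bad}
\p(H_\ell)\le\varepsilon^{L_k}(2\sigma\varepsilon^\gamma)^\ell,\qquad
\p(I_\ell)\le\frac{64\,T^4}{\eta^4\lambda^2\ell^2}.
\end{equation}
The first bounds sum to at most $\frac52\sigma\varepsilon^\gamma\varepsilon^{L_k}\le\delta\varepsilon^{L_k}/2$. Choose $\lambda$ so large that the second bounds also sum to at most $\delta\varepsilon^{L_k}/2$, for every $k$. Then $\mathcal E=\bigcup_\ell(H_\ell\cup I_\ell)$ has probability at most $\delta\varepsilon^{L_k}$.

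\emph{Step 3: Locating the maximum.}
Let $\ell\ge n_0$, and suppose that none of $F_\ell,H_\ell,I_\ell$ occurs. By separation, the first $\ell$ states have level at least $S^k_\ell+\gamma\ell$. By \eqref{eq:cap}, $W_\ell\le\lambda\ell(\eta/2+2\eta-\gamma)<0$. Thus
\begin{equation}\label{eq:incl}
\{W_\ell\ge0\}\subseteq F_\ell\cup H_\ell\cup I_\ell\qquad(\ell\ge n_0).
\end{equation}
Since $W_N\ge0$, it follows that outside $\mathcal E$ we have $N\le n_1$, and that $N=n\in\J$ implies $F_n$.

Conversely, suppose that $F_n$ occurs and $\mathcal E$ does not. The events $F_\ell$ are disjoint, because different runs begin with different states. So \eqref{eq:incl} gives $W_\ell<0$ for all $\ell>n$. If $S_n^k=0$, then periods $1,\dots,n$ have neither express orders nor capacity, and $W_0=\dots=W_n=0$. If $S_n^k>0$, then for $0\le j<n$,
\[
W_n-W_j\ \ge\ \lambda(S^k_n-S^k_j)-\lambda\eta\,\frac{n+j}{2T}-(n-j)\lambda\Big(\frac{S^k_n}{n}-\eta\Big)\ \ge\ \lambda\eta(n-j-1)\ \ge\ 0 .
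\]
Here we used $S_n^k-S_j^k\ge(n-j)S_n^k/n$, which holds because $y^k$ is non-decreasing. In both cases $N=n$.

Hence the events $\{N\wedge n_1=n\}$ and $F_n$ agree outside $\mathcal E$. Define $\Phi_n^k(z)=\varepsilon^{-L_k}\p(N\wedge n_1=n)$, computed under $f^k$. We have shown that
\begin{equation}\label{eq:approx}
|\Phi^k_n(z)-z_n^k|\le\delta\quad(n\in\J),\qquad \p(N>n_1)\le\delta\varepsilon^{L_k}.
\end{equation}

\emph{Step 4: Removing the error.}
The map $\Phi$ is continuous on $Z$. Indeed, for $J\ge n_1$, the distribution of the largest maximizer of $W_0,\dots,W_J$ is continuous in $z$. By \eqref{eq:incl}, this maximizer differs from $N$ only on $\bigcup_{\ell>J}(H_\ell\cup I_\ell)$. By \eqref{eq:bad}, the probability of that event tends to zero uniformly in $z$ as $J\to\infty$.

By \eqref{eq:approx}, the continuous map $z\mapsto d+z-\Phi(z)$ sends $Z$ into itself. Brouwer's fixed-point theorem gives $z\in Z$ with $\Phi(z)=d$. We check \eqref{eq:foc} for $f^k$ in the corresponding system.
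\begin{enumerate}
\item[(a)] For $n\in\J$, we have $\beta_k\p(N\ge n)=\umax\sum_{j=n}^{n_1}d_j^k=\mu_n^k$.
\item[(b)] For $n<n_0$, the fee is $\umax$, and $\beta_k\p(N\ge n)\ge\beta_k\p(N\ge n_0)=\mu^k_{n_0}=\umax$.
\item[(c)] For $n_1<n\le T$, the fee is $\umin$, and $\beta_k\p(N\ge n)\le\umax\delta\le\mu_T^k=2\umin-\umax$.
\end{enumerate}
So \eqref{eq:foc} holds for all $n$, and $f^k$ is optimal at $\beta_k$.
\end{proof}

\subsection{Proofs of the characterization and the comparative statics}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (1).} By \eqref{eq:foc}, optimal fees are non-decreasing in age. By \eqref{eq:positive}, $\p(N\ge T)\ge\p(N=T+1)>0$, so $f_0>\umax/2$. If $f_{T-n-1}=f_{T-n}\in(\umin,\umax)$, then \eqref{eq:foc} gives $\p(N=n)=0$ although $y_n>0$. This contradicts \eqref{eq:positive}.

\emph{Part (2).} Suppose first that $\J\neq\emptyset$. The choice of $g$ gives $g\le1/2$ and $\mu_T/\umax\ge2g$. It also gives $y_{n+1}-y_n\ge g$ and $d_n\ge2g$ for $n\in\J$. By Lemma~\ref{lem:sep}, $f$ is $\gamma$-separated with $\gamma=g/(6T^3)$. Apply Proposition~\ref{prop:real} with $m=1$, $L_1=1$, $\delta=g$, and $\varepsilon=\umax/\beta$. The remaining hypothesis, $5(T+1)\varepsilon^\gamma\le g$, is exactly \eqref{eq:upper}.

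If $\J=\emptyset$, then all fees equal $\umin>\umax/2$. Take a constant integer capacity $K$ and $\lambda=\rho K$. The fourth-moment bound used for \eqref{eq:bad} gives $\p(N\ge1)\le\sum_{\ell\ge1}\p(W_\ell\ge0)\to0$ as $K\to\infty$. So \eqref{eq:foc} holds for large $K$.

In both cases, uniqueness follows from Lemma~\ref{lem:foc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
For small $s>0$, the schedule $\tilde f_\tau=\max\{\umin,f_\tau-(T-\tau)s\}$ is admissible. Its express shares satisfy $\tilde y\ge y$, and $\tilde y\to y$ as $s\to0$. Fix $s$ so small that
\[
\umax\sum_{n\le T}|y_n-\tilde y_n|<\Delta\|y'-\tilde y\|^2
\]
for each of the finitely many grid schedules $y'\ne y$. For every large $\beta$, Theorem~\ref{thm:main} gives a system with utilization $\rho$ in which $\tilde y$ is optimal among all schedules. By \eqref{eq:grad}, $y$ has no more expected backorders than $\tilde y$. Marginal revenue is at most $\umax$ in absolute value. Together with Lemma~\ref{lem:foc}(1), this yields
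\[
G_\beta(y)\ge G_\beta(\tilde y)-\lambda\umax\sum_{n\le T}|y_n-\tilde y_n|>G_\beta(\tilde y)-\lambda\Delta\|y'-\tilde y\|^2\ge G_\beta(y').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:statics}]
\emph{Part (1).} The feasible set $\{S:0\le S_n-S_{n-1}\le1\text{ for }n\le T\}$ is convex and closed under the componentwise operations $\wedge$ and $\vee$. It therefore contains the parallelogram with vertices $S\wedge S'$, $S$, $S'$, and $S\vee S'$. The two edge directions from $S\wedge S'$ are non-negative and have disjoint supports. By Lemma~\ref{lem:foc}(3), the mixed derivative of $G_\beta$ in these directions is non-negative. Integrating it gives the first inequality in
\[
G_\beta(S\vee S')-G_\beta(S)\ \ge\ G_\beta(S')-G_\beta(S\wedge S')\ \ge\ G_{\beta'}(S')-G_{\beta'}(S\wedge S')\ \ge\ 0 .
\]
The second holds because $\beta<\beta'$ and $\E[B]$ is non-decreasing in $S$. The third holds because $S'$ is optimal at $\beta'$. Uniqueness of the optimum at $\beta$ gives $S\vee S'=S$, that is, $f\preceq f'$.

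Now let both schedules be interior, and suppose that $S_n=S_n'$ for some $n$. By Lemma~\ref{lem:foc}(3), $\partial G_\beta/\partial S_n$ is non-decreasing along the segment from $S'$ to $S$. With $N$ computed under $f'$, we get
\[
0=\frac{\partial G_\beta}{\partial S_n}(S)\ \ge\ \frac{\partial G_\beta}{\partial S_n}(S')
=\frac{\partial G_{\beta'}}{\partial S_n}(S')+(\beta'-\beta)\lambda\,\p(N\wedge T=n).
\]
The first term on the right is zero, and the second is positive by \eqref{eq:positive}. This contradiction proves $f\prec f'$.

\emph{Part (2).} Every interior admissible schedule has $\J=\{1,\dots,T\}$. Let $\gamma$ be given by Lemma~\ref{lem:sep} for $f$. Let $\mathcal O$ consist of the interior admissible schedules $f'$ with $|y_n'-y_n|<\gamma/3$ for all $n$. For a chain $f^1\prec\dots\prec f^m$ in $\mathcal O$, we have $|S^k_\ell-S_\ell|\le\gamma\ell/3$ for all $k$ and $\ell$. Put
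\[
L_k=1+h(T+1)^k,\qquad h=\frac{\gamma}{3(T+1)^m},
\]
so that $1<L_1<\dots<L_m=1+\gamma/3$. Fix $k$ and a word of length $\ell$ other than the $(\ell,k)$-run.

\emph{Case (a): some entry is not of the form $(\ell,k')$.} Replace each shortage state $(j,k')$ by the state with index $j$ of the single schedule $f$. This changes the level of each entry by at most $\gamma/3$ and does not increase its weight. Lemma~\ref{lem:sep} applies to the new word. The original word therefore has level at least $S_\ell+2\gamma\ell/3\ge S^k_\ell+\gamma\ell/3$, or weight at least $1+\gamma\ell\ge L_k+2\gamma\ell/3$.

\emph{Case (b): the word is $(\ell,k_1),\dots,(\ell,k_\ell)$.} Then $\ell\le T$. If some $k_i>k$, its weight is at least $1+h(T+1)^{k+1}/T>L_k$. Otherwise all $k_i\le k$ and some $k_i<k$. Since $S_\ell^1>\dots>S_\ell^m$, its level $\ell^{-1}\sum_iS_\ell^{k_i}$ then exceeds $S_\ell^k$.

Case (b) covers finitely many words. The family is therefore $\gamma'$-separated for some $\gamma'\in(0,\gamma/3]$. Proposition~\ref{prop:real}, with $\delta$ and then $\varepsilon$ small enough, gives the system. The penalties $\beta_k=\umax\varepsilon^{-L_k}$ are increasing.
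\end{proof}

\subsection{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Theorem~\ref{thm:main}(1), $y$ is non-decreasing and $f^r<f_{\tau-1}<f_\tau<\umax$. So \eqref{eq:foc} gives $\beta\p(N\ge n)=\mu_n$ and $\beta\p(N\ge n+1)=\mu_{n+1}=\alpha\mu_n$. Hence
\begin{equation}\label{eq:jump}
\beta\,\p(N=n)=(1-\alpha)\mu_n=2(f_\tau-f_{\tau-1}).
\end{equation}
Put $t=1-\iota_n$. By \eqref{eq:factor}, $\iota_n\ge\p(N=n)/\p(N\ge n)=1-\alpha$, so $t\le\alpha$.

We next absorb the demand noise into the capacities. Take a unit-rate Poisson process, independent of the capacities, with arrival epochs $\Gamma_1<\Gamma_2<\cdots$ and $\Gamma_0=0$. Realize $A_1+\dots+A_j$ as its number of arrivals up to time $\lambda S_j$. The variables
\[
V_i=\Gamma_{K_1+\dots+K_i}-\Gamma_{K_1+\dots+K_{i-1}}
\]
are non-negative and i.i.d., and their distribution does not depend on the schedule. Simultaneously for all $j$,
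\begin{equation}\label{eq:gamma}
W_j\ge0\quad\Longleftrightarrow\quad V_1+\dots+V_j\le\lambda S_j .
\end{equation}
Let $c=\lambda y_{n+1}$ and $R_j=\sum_{i\le j}(c-V_i)$. Apply the representation \eqref{eq:gamma} to periods $n+1,n+2,\dots$, whose express shares are all at least $y_{n+1}$. This gives
\begin{equation}\label{eq:ladder}
t=\p\big(V_1+\dots+V_j\le\lambda(S_{n+j}-S_n)\text{ for some }j\ge1\big)\ \ge\ \p(R_j\ge0\text{ for some }j\ge1).
\end{equation}

\emph{Part (1).} Note that $\theta=1-y_n/y_{n+1}$ and $S_n\le ny_n$. If $N=n$, then $W_n\ge0$, and \eqref{eq:gamma} gives $R_n\ge nc\theta$. Call $j\ge1$ a ladder epoch if $R_j\ge\max_{0\le i<j}R_i$. The running maximum of $R$ grows only at ladder epochs, and by at most $c$ each time. So $R$ has at least $\lceil n\theta\rceil$ ladder epochs. By the strong Markov property and \eqref{eq:ladder},
\[
\p(N=n)\le t^{\lceil n\theta\rceil}\le\alpha^{n\theta}.
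\]
The claim follows from \eqref{eq:jump}.

\emph{Part (2).} By \eqref{eq:ladder}, $\p(V_1\le\lambda y_n)\le\p(R_1\ge0)\le t$. We claim that
\begin{equation}\label{eq:delete}
q_n\le t^n+n\sum_{j=1}^{n-1}q_j .
\end{equation}
For $n=1$ this follows from \eqref{eq:gamma}. Let $n\ge2$ and suppose that $V_1+\dots+V_n\le\lambda S_n$. Either all $n$ terms are at most $\lambda y_n$, or we can delete a term that exceeds $\lambda y_n$. In the second case the other $n-1$ terms sum to at most $\lambda S_{n-1}$. As the $V_i$ are i.i.d., a union bound gives
\[
q_n\le\p(W_n\ge0)\le t^n+n\,\p(W_{n-1}\ge0).
\]
If $W_{n-1}\ge0$, the first $j\ge1$ with $W_j\ge0$ satisfies $j\le n-1$ and $W_j\ge W_i$ for all $i\le j$. Hence $\p(W_{n-1}\ge0)\le\sum_{j=1}^{n-1}q_j$, which proves \eqref{eq:delete}.

Multiply \eqref{eq:delete} by $\iota_n=1-t$, and use $\iota_n\le\iota_j$ for $j<n$ together with \eqref{eq:factor}. This gives
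\[
\p(N=n)\le(1-t)t^n+n\,\p(1\le N<n).
\]
The function $(1-t)t^n$ increases on $[0,n/(n+1)]$, so we may replace $t$ by $\alpha$. Since $f_{T-1}$ lies strictly between $\umin$ and $\umax$, \eqref{eq:foc} gives $\beta\p(1\le N<n)=2(f_{T-1}-f_\tau)$. By \eqref{eq:jump},
\[
(1-\alpha)\mu_n\le\beta(1-\alpha)\alpha^n+2n(f_{T-1}-f_\tau),
\]
which rearranges to the claim.
\end{proof}

\subsection{Proofs of sharpness and of the numerical illustration}\label{app:examples}

Both examples use a capacity value large enough to clear the backlog. Let $\kappa_1,\kappa_2,\dots$ be i.i.d.\ with finitely many values in $[0,\infty]$ and $\p(\kappa_1=\infty)>0$. Let $Q$ be the number of entries before the first infinite one, so that $\E[Q]<\infty$. Define $K_i=\lfloor\lambda\kappa_i\rfloor$ if $\kappa_i<\infty$, and $K_i=\bar K$ otherwise. For each $\lambda$, this is a system once the integer $\bar K$ is large enough.

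\begin{lemma}[Large-demand limit]\label{lem:fluid}
Fix $\beta$ and a schedule $f^\circ$. Let $\nu$ be a function of the $\kappa_i$ and of independent randomization that almost surely maximizes $S^\circ_j-\sum_{i\le j}\kappa_i$ over $0\le j\le Q$. Suppose that $f^\circ$ satisfies \eqref{eq:foc} with $\nu$ in place of $N$. Then the optimal schedule $f^*$ satisfies
\[
\lim_{\lambda\to\infty}\ \limsup_{\bar K\to\infty}\ \|f^*-f^\circ\|=0 .
\]
\end{lemma}

\begin{proof}
Keep $\nu$ fixed as the schedule varies, and put $\psi(y)=\E[S_\nu-\sum_{i\le\nu}\kappa_i]$. This function is affine, with $\partial\psi/\partial y_n=\p(\nu\ge n)$. Since $\nu$ is independent of the arrivals, $\E[B]\ge\E[W_\nu]\ge\lambda\psi(y)$ under every schedule. Thus $G_\beta(y)\le\lambda\bar G(y)$, where
\[
\bar G(y)=\sum_{n\le T}y_n(\umax-\Delta y_n)-\beta\psi(y).
\]
By hypothesis, $y^\circ$ satisfies the first-order conditions for maximizing $\bar G$ on $[0,1]^T$. Hence
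\[
G_\beta(y^\circ)\le G_\beta(y^*)\le\lambda\bar G(y^\circ)-\lambda\Delta\|y^*-y^\circ\|^2 .
\]
With $B$ computed under $y^\circ$, this says that $\Delta\|y^*-y^\circ\|^2\le\beta\,(\E[B]/\lambda-\psi(y^\circ))$.

As $\bar K$ grows, every $W_j$ with $j>Q$ falls by at least the increase in $\bar K$. So $B$ decreases to $\max_{j\le Q}W_j$, and the expectations converge by dominated convergence. By the choice of $\nu$,
\[
\frac1\lambda\,\E\Big[\max_{j\le Q}W_j\Big]-\psi(y^\circ)
\le\E\Big[\sum_{i\le Q}\Big(\Big|\frac{A_i}{\lambda}-y_i^\circ\Big|+\frac1\lambda\Big)\Big]
\le\E[Q]\big(\lambda^{-1/2}+\lambda^{-1}\big).
\]
The right side tends to zero as $\lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $\alpha=(2f^e-\umax)/(2f^l-\umax)$. Let $\kappa_i=w(f^l)$ with probability $\alpha$, and $\kappa_i=\infty$ otherwise. Set $\nu=Q\,\one\{Q\ge n\}$, so that $\p(\nu\ge j)=\alpha^{\max\{j,n\}}$ for $j\ge1$. Define $f^\circ$ by \eqref{eq:foc} with $\nu$ in place of $N$.

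By \eqref{eq:threshold}, the last $n$ fees of $f^\circ$ equal $f^l$, the preceding fee equals $f^e$, and all earlier fees are at most $f^e$. Hence $S_j^\circ-jw(f^l)$ is zero for $j\le n$ and increasing for $j\ge n$. So $\nu$ maximizes it over $0\le j\le Q$, and Lemma~\ref{lem:fluid} applies.
\end{proof}

\begin{proof}[Verification of Table~\ref{tab}]
Let $\kappa_i$ take the values $0$, $13/40$, and $\infty$ with probabilities $a$, $2/5-a$, and $3/5$. Each row of the table has the form
\[
f_0^\circ=2.7-0.15\,a\beta,\qquad f_1^\circ=2.7+0.15\,a\beta .
\]
Thus $0<y^\circ_1<13/40<y^\circ_2$ and $S_2^\circ=13/20$. A maximizer as in Lemma~\ref{lem:fluid} is given by $\nu=Q$ if $Q\ge2$, by $\nu=1$ if $Q=1$ and $\kappa_1=0$, and by $\nu=0$ otherwise. When $Q=2$ and $\kappa_1=\kappa_2=13/40$, the indices $0$ and $2$ tie, and we may randomize between them. Hence $\p(\nu=1)=0.6a$, and $\p(\nu\ge2)$ can be given any value in
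\[
\big[\,0.16-0.6(0.4-a)^2,\ 0.16\,\big].
\]
Condition \eqref{eq:foc} requires $f_1^\circ-f_0^\circ=\beta\p(\nu=1)/2$, which holds, and $\p(\nu\ge2)=1.4/\beta-0.3a$. For $a=1/15$, the interval is $[28/300,\,0.16]$, and the required values are $0.155$, $0.12$, and $29/300$. For $a=1/10$, the interval is $[0.106,\,0.16]$, and the required value is $0.11$. Lemma~\ref{lem:fluid} therefore applies to all four rows.
\end{proof}

\end{document}
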